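# Optimal Embedding Size for Knowledge Graphs with Background Taxonomies

Claude

*Autonomous unpublished manuscript*

## Abstract

SimplE⁺ is a tensor factorization model that enforces subclass and subproperty information through inequalities between relation embeddings. Fatemi, Ravanbakhsh, and Poole (2019) showed that it is fully expressive with embeddings of size $\min(|\mathcal E||\mathcal R|,|\mathcal W|)+1$, where $\mathcal E$, $\mathcal R$ and $\mathcal W$ are the sets of entities, relations and true facts. That theorem does not impose the inequalities. We determine, up to an absolute constant, the worst-case size needed to represent a ground truth and enforce its taxonomy in one model. It is
$$\Theta\big(\min(b,\ \sqrt{b\omega},\ |\mathcal E|^2)\big),$$
where $b$ is the number of non-redundant facts and $\omega$ is the width of the taxonomy. We also show that size $O(|\mathcal W|^{2/3})$ suffices to represent a ground truth while enforcing every subsumption that holds in it, and that this is optimal.

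---

A knowledge graph (KG) records facts as (head, relation, tail) triples. Embedding models for KG completion assign vectors to entities and relations and score each triple from these vectors. A model is *fully expressive* if its scores can separate any set of true triples from the false ones. The embedding size at which this happens measures the capacity of the model.

Many KGs come with a taxonomy. For example, a capital of a country is located in that country, so a KG that stores the first fact need not store the second. Fatemi, Ravanbakhsh, and Poole (2019) introduced SimplE⁺ to use such information. Their Theorem 4 shows that it is fully expressive with size $\min(|\mathcal E||\mathcal R|,|\mathcal W|)+1$. Their Theorem 5 shows that element-wise inequalities between relation embeddings guarantee subsumptions. The two requirements compete: on a fixed ground truth, imposing the inequalities can raise the required size from at most $3$ to at least $|\mathcal E|^2/2$.

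In this paper we find the size needed to meet both requirements. We replace the number of relations by the width of the taxonomy, replace the number of facts by the number of non-redundant facts, and obtain a square-root dependence on their product. Neither the depth of the taxonomy nor the number of facts it implies enters this bound. We prove a matching lower bound for all values of the parameters, and a second optimal bound in terms of the total number of facts.

## Factorization and Embedding

Let $\mathcal E=[n]=\{1,\dots,n\}$ be the entities and $\mathcal R$ a finite non-empty set of relations. A *ground truth* is a set $\mathcal W\subseteq\mathcal E\times\mathcal R\times\mathcal E$ of true triples. All other triples are false. We write $\mathcal W_r=\{(h,t):(h,r,t)\in\mathcal W\}$ and view a pair $p=(h,t)$ as a cell of an $n\times n$ matrix. Inequalities between vectors or matrices are element-wise. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

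**Taxonomies:** A *taxonomy* is a partial order $\sqsubseteq$ on $\mathcal R$. Relations that subsume each other can share an embedding, so we assume they have been merged. A ground truth is *consistent* if $r\sqsubseteq s$ implies $\mathcal W_r\subseteq\mathcal W_s$.

The *width* $\omega$ is the largest size of an antichain, that is, of a set of pairwise incomparable relations. By the theorem of Dilworth (1950), a finite partial order of width $\omega$ can be partitioned into $\omega$ chains.

A true fact $(h,r,t)$ is *non-redundant* if $(h,r',t)$ is false for every $r'\sqsubseteq r$ other than $r$. Let $b$ be the number of such facts. Then
$$\omega\le|\mathcal R|,\qquad b\le|\mathcal W|,\qquad b\le n^2\omega .$$

**Tensor factorization:** Let $\langle\mathbf x,\mathbf y,\mathbf z\rangle=\sum_\ell \mathbf x_\ell\mathbf y_\ell\mathbf z_\ell$. A SimplE model of size $k$ (Kazemi and Poole 2018) has vectors $\mathbf e^+,\mathbf e^-\in\mathbb R^k$ for each entity and $\mathbf r^+,\mathbf r^-\in\mathbb R^k$ for each relation. Its score is
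$$\varphi(h,r,t)=\langle\mathbf h^+,\mathbf r^+,\mathbf t^-\rangle+\langle\mathbf t^+,\mathbf r^-,\mathbf h^-\rangle ,$$
and its predicted probability $\mu$ is the sigmoid of $\varphi/2$. (The formula displayed by Fatemi et al. pairs $\mathbf h^+$ with $\mathbf t^+$, which would make every relation symmetric. We use the original pairing.) The model *represents* $\mathcal W$ if $\varphi$ is positive on true triples and negative on false ones.

### SimplE⁺

In SimplE⁺, the legal entity embeddings are the non-negative ones. Following Fatemi et al., a model *enforces* a taxonomy if $r\sqsubseteq s$ implies $\mu(\mathbf h,\mathbf r,\mathbf t)\le\mu(\mathbf h,\mathbf s,\mathbf t)$ for all legal $\mathbf h$ and $\mathbf t$, including those of unseen entities. This is equivalent to $\mathbf r^+\le\mathbf s^+$ and $\mathbf r^-\le\mathbf s^-$. Sufficiency is their Theorem 5, and necessity follows by taking unit vectors for $\mathbf h$ and $\mathbf t$.

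It is convenient to work with matrices. An *atom* is a matrix $\mathbf u\mathbf v^\top$ with $\mathbf u,\mathbf v\in\mathbb R^n_{\ge0}$. A *monotone decomposition* of size $k$ consists of atoms $X_1,\dots,X_k$ and vectors $\mathbf c_r\in\mathbb R^k$ such that

- $\Phi_r=\sum_\ell c_{r\ell}X_\ell$ is positive on $\mathcal W_r$ and negative elsewhere, and
- $r\sqsubseteq s$ implies $\mathbf c_r\le\mathbf c_s$.

A monotone decomposition of size $k$ gives a SimplE⁺ model of size $k$ that represents $\mathcal W$ and enforces the taxonomy. Write $X_\ell=\mathbf u_\ell\mathbf v_\ell^\top$ and set
$$\mathbf e^+_\ell=\mathbf u_\ell(e),\qquad \mathbf e^-_\ell=\mathbf v_\ell(e),\qquad \mathbf r^+=\mathbf c_r,\qquad \mathbf r^-=\mathbf 0. \tag{1}$$
Conversely, such a model of size $k$ gives a monotone decomposition of size $2k$, with $\mathbf c_r=[\mathbf r^+,\mathbf r^-]$.

The first theorem shows that a small model of a ground truth cannot in general be converted into a small model that also enforces its taxonomy. It uses the standard example of Dushnik and Miller (1941).

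**Theorem 1.** *For every $n$ there are a taxonomy and a consistent ground truth that SimplE⁺ represents with size $3$, but for which every representing model that enforces the taxonomy has size at least $n^2/2$.*

**Proof.** For each pair $p$ take relations $r_p$ and $s_p$, where $r_p$ holds only of $p$ and $s_p$ holds of all other pairs. Let $r_p\sqsubseteq s_{p'}$ whenever $p\ne p'$.

The integers $z(h,t)=2^h3^t$ are distinct, so the matrices $\pm\big(\frac12-(z-z(p))^2\big)$ have the signs required for $r_p$ and $s_p$. They are linear combinations of the three atoms $1$, $z$ and $z^2$, with powers taken element-wise.

In a monotone decomposition, $\Phi_{r_p}(p)>\Phi_{s_p}(p)$, so some coordinate $\ell$ has $c_{r_p\ell}>c_{s_p\ell}$. If the same $\ell$ served $p'\ne p$, we would have
$$c_{r_p\ell}>c_{s_p\ell}\ge c_{r_{p'}\ell}>c_{s_{p'}\ell}\ge c_{r_p\ell}.$$
Hence there are at least $n^2$ coordinates. ∎

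## Proposed Constructions

The main result on expressivity is the following.

**Theorem 2 (Expressivity with subsumption).** *For every taxonomy of width $\omega$ and every consistent ground truth with $b$ non-redundant facts, there is a SimplE⁺ model that represents the ground truth, enforces the taxonomy, and has size at most*
$$\min\Big(\tfrac52\sqrt{b\omega}+3\sqrt b+2,\ \ b+1,\ \ n\omega+1,\ \ \tfrac{n(n+1)}2\Big).$$

Since $b\le|\mathcal W|$ and $\omega\le|\mathcal R|$, this never exceeds the bound of Fatemi et al.

The idea is that all scores of a pair $p$ can be multiplied by a positive number $F(p)$ without changing their signs. For a suitable $F$, a single atom can carry arbitrary positive values along a monotone path of cells and be negligible elsewhere. No cancellation is involved, so these atoms can be added up along the taxonomy. We prove the theorem after three lemmas.

### Staircases

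A *staircase* is a path of cells from $(1,1)$ to $(n,n)$ in which every step increases one coordinate by $1$.

**Lemma 1.** *Let $S$ be a staircase and $y:S\to(0,\infty)$. There are atoms $X_\lambda$, for $\lambda>1$, such that $\lambda^{ij}X_\lambda(i,j)$ equals $y(i,j)$ on $S$ and tends to $0$ outside $S$ as $\lambda\to\infty$.*

**Proof.** Each step of $S$ enters a new row or a new column. By solving one equation per step, we can therefore write any real function on $S$ as a row term plus a column term. Applying this to $ij$ and to $\ln y$ gives reals $\alpha_i,\beta_j$ and positive reals $u_i,v_j$ with
$$\alpha_i+\beta_j=ij\quad\text{and}\quad u_iv_j=y(i,j)\qquad\text{on } S.$$

Let $I(j)$ be the row in which $S$ steps from column $j$ to column $j+1$. Then $\beta_{j+1}-\beta_j=I(j)$. Fix a row $i$ and put $\delta(j)=\alpha_i+\beta_j-ij$, so that
$$\delta(j+1)-\delta(j)=I(j)-i.$$
The staircase meets row $i$ in an interval $[j_0,j_1]$, on which $\delta=0$. We have $I(j)<i$ for $j<j_0$ and $I(j)>i$ for $j\ge j_1$. Thus $\delta\ge1$ outside this interval. The atom $X_\lambda(i,j)=(u_i\lambda^{-\alpha_i})(v_j\lambda^{-\beta_j})$ has the required properties. ∎

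**Lemma 2.** *Let $y_1,\dots,y_m$ be non-negative $n\times n$ matrices with supports $P_1,\dots,P_m$, and let $\varepsilon>0$. There are a matrix $F$ with positive entries and matrices $Y_1,\dots,Y_m$, where $Y_i$ is a sum of $k_i$ atoms, such that*
$$|Y_i(p)-y_i(p)F(p)|\le\varepsilon F(p)\ \text{ for all } i,p,\qquad\text{and}\qquad \sum_ik_i\le\tfrac52\sum_i\sqrt{|P_i|}.$$

**Proof.** Permute the rows and the columns by two independent uniformly random permutations, and order the cells coordinate-wise. Let $k_i$ be the width of $P_i$ in this order.

A set of $j$ cells is an antichain only if its rows are distinct, its columns are distinct, and the two appear in opposite orders. This has probability at most $1/j!$. Every subset of an antichain is an antichain, so $5^{k_i}\le\sum_A4^{|A|}$, where $A$ ranges over the antichains in $P_i$. Therefore
$$\mathbb E\,5^{k_i}\le\sum_{j\ge0}\binom{|P_i|}{j}\frac{4^j}{j!}\le\Big(\sum_{j\ge0}\frac{(2\sqrt{|P_i|})^j}{j!}\Big)^2=\exp\big(4\sqrt{|P_i|}\big).$$
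By Jensen's inequality, $\mathbb E\,k_i\le4\sqrt{|P_i|}/\ln5\le\frac52\sqrt{|P_i|}$. Fix permutations for which $\sum_ik_i$ is at most its expectation. Permuting rows and columns preserves atoms, so we may assume that both permutations are the identity.

By Dilworth's theorem, $P_i$ splits into $k_i$ chains. Extend each chain to a staircase and apply Lemma 1, with the values $y_i$ on the chain and a value $\eta>0$ on the rest of the staircase. Let $Y_i$ be the sum of these $k_i$ atoms, and let $F(h,t)=\lambda^{-ht}$. As $\lambda\to\infty$, the ratio $Y_i(p)/F(p)$ tends to a number in $[y_i(p),\,y_i(p)+k_i\eta]$. Choose $\eta$ small and then $\lambda$ large. ∎

The matrix $F$ will act as a threshold. It may have high rank, so we replace it by a matrix of low rank that agrees with it where needed.

**Lemma 3.** *For every matrix $F$ with positive entries and every set $Q$ of cells, there is a real linear combination $G$ of at most $3\sqrt{|Q|}+2$ atoms such that $G=F$ on $Q$ and $G\ge F$ everywhere.*

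**Proof.** Let $\Delta=\lfloor\sqrt{|Q|/2}\rfloor$ and $T_h=\{t:(h,t)\in Q\}$. At most $\sqrt{2|Q|}$ rows have $|T_h|>\Delta$. For each such row, take the atom that equals $F$ in that row and is zero elsewhere, and put $f_h=0$.

For every other row, let $L_h$ be the polynomial of degree less than $|T_h|$ that agrees with $F(h,\cdot)$ on $T_h$, with $L_h=0$ if $T_h$ is empty. Put
$$f_h(t)=L_h(t)+M\prod_{t'\in T_h}(t-t')^2 .$$
For large $M$ we have $f_h(t)\ge F(h,t)$ for all $t\in[n]$, with equality on $T_h$.

Write $f_h(t)=\sum_{j=0}^{2\Delta}a_{hj}t^j$ and let $a=\max_{h,j}|a_{hj}|$. Then
$$f_h(t)=\sum_{j=0}^{2\Delta}(a_{hj}+a)\,t^j-a\sum_{j=0}^{2\Delta}t^j$$
is a linear combination of $2\Delta+2$ atoms. Adding the row atoms gives $G$, with at most $2\sqrt{2|Q|}+2\le3\sqrt{|Q|}+2$ atoms. ∎

### Enforcing a Given Taxonomy

**Proof of Theorem 2.** Partition $\mathcal R$ into chains $C_1,\dots,C_\omega$, and number the elements of each chain from the bottom, starting at $1$. Let $\pi_i(r)$ be the number of elements $r'\in C_i$ with $r'\sqsubseteq r$. These elements form an initial segment of $C_i$, and $r\sqsubseteq s$ implies $\pi_i(r)\le\pi_i(s)$.

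A pair $p$ occurs in at most one non-redundant fact whose relation lies in $C_i$. Let $P_i$ be the set of pairs that occur in one, and let $\tau_i(p)$ be the position of that relation in $C_i$. Then $\sum_i|P_i|=b$. The true facts are exactly those implied by the non-redundant ones, so
$$p\in\mathcal W_r\iff p\in P_i\text{ and }\tau_i(p)\le\pi_i(r)\text{ for some }i. \tag{2}$$

Let $\Lambda=8\omega$. Define $y_i(p)=2\Lambda^{-\tau_i(p)}$ on $P_i$ and $y_i(p)=0$ elsewhere. Apply Lemma 2 with $\varepsilon=1/(4\omega\Lambda^{|\mathcal R|})$, and then Lemma 3 with $Q=\bigcup_iP_i$. Set
$$\Phi_r=\sum_{i=1}^\omega\Lambda^{\pi_i(r)}Y_i-G. \tag{3}$$
The atoms of $Y_i$ have coefficient $\Lambda^{\pi_i(r)}$, which is monotone in $r$. The coefficients of the atoms of $G$ do not depend on $r$. Hence $r\sqsubseteq s$ implies $\mathbf c_r\le\mathbf c_s$.

By the choice of $\varepsilon$, the ratio $\Phi_r(p)/F(p)$ is within $1/4$ of
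$$\sum_{i:\,p\in P_i}2\Lambda^{\pi_i(r)-\tau_i(p)}-\frac{G(p)}{F(p)}. \tag{4}$$
If $p\in\mathcal W_r$, then by (2) some exponent is non-negative, and $G(p)=F(p)$. So (4) is at least $1$. If $p\notin\mathcal W_r$, every exponent is at most $-1$, so (4) is at most $2\omega/\Lambda-1=-3/4$. Thus (3) is a monotone decomposition. By the Cauchy–Schwarz inequality, its size is at most
$$\tfrac52\sum_i\sqrt{|P_i|}+3\sqrt b+2\le\tfrac52\sqrt{b\omega}+3\sqrt b+2 .$$

For the bound $n\omega+1$, use (3) with $F$ and $G$ equal to the all-ones matrix and $Y_i=y_i$. Each $y_i$ is a sum of $n$ atoms, one per row. It is also a sum of $|P_i|$ atoms, one per non-zero cell, which gives the bound $b+1$.

For the last bound, take one coordinate for each $h\le t$. In this coordinate, let $\mathbf e^+$ indicate $e=h$ and let $\mathbf e^-$ indicate $e=t$. Let $\mathbf r^+$ be $1$ if $(h,r,t)$ is true and $-1$ otherwise, and define $\mathbf r^-$ likewise from $(t,r,h)$. Every score has the correct sign, and consistency gives the inequalities. ∎

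### Enforcing All Valid Subsumptions

For a very wide taxonomy, Theorem 2 can be linear in the number of facts. The next theorem is sublinear in $|\mathcal W|$ for every taxonomy.

**Theorem 3 (All subsumptions).** *Every non-empty ground truth $\mathcal W$ is represented by a SimplE⁺ model of size at most $500\,|\mathcal W|^{2/3}$ in which $\mathcal W_r\subseteq\mathcal W_s$ implies $\mathbf r^+\le\mathbf s^+$ and $\mathbf r^-\le\mathbf s^-$. This one model enforces every taxonomy with which $\mathcal W$ is consistent.*

A *rectangle* is a set $A\times B$ with $A,B\subseteq\mathcal E$. Its indicator matrix is an atom. It *refutes* a false triple $(h,r,t)$ if it contains $(h,t)$ and is disjoint from $\mathcal W_r$. We refute most false triples by rectangles and handle the rest by staircases.

**Lemma 4.** *Let $q=|\mathcal W|^{1/3}\ge1$. There is a family of at most $468q^2$ rectangles such that*
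$$\sum_r\sqrt{|U_r|}\le4q^2,$$
*where $U_r$ is the set of pairs $(h,t)\notin\mathcal W_r$ for which no rectangle of the family refutes $(h,r,t)$.*

**Proof.** Let $\mathrm{out}_r(h)$ and $\mathrm{in}_r(t)$ be the numbers of cells of $\mathcal W_r$ in row $h$ and in column $t$. A random set of *density* $x$ contains each entity independently with probability $x$. We construct three families, and also include their mirror versions, in which the roles of heads and tails are exchanged.

*Large degrees.* For each $(h,r)$ with $\mathrm{out}_r(h)>q$, take $\{h\}\times\{t:(h,t)\notin\mathcal W_r\}$. These at most $q^2$ rectangles refute all false triples with $\mathrm{out}_r(h)>q$.

*Zero degrees.* Take $\mathcal E\times\mathcal E$, which handles the empty relations. Take $H\times\mathcal E$, where $H$ consists of the entities that are the head of no true fact. For each of the at most $q^2$ relations with $|\mathcal W_r|>q$, take $\{h:\mathrm{out}_r(h)=0\}\times\mathcal E$.

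At most $|\mathcal W|^2=q^6$ combinations $(h,r)$ with $\mathrm{out}_r(h)=0$ remain, and each has $|\mathcal W_r|\le q$. A random set $A$ of density $1/(2q)$ contains $h$ and no head of $\mathcal W_r$ with probability at least $1/(4q)$. By a union bound, some choice of $\lfloor24q\ln q\rfloor+1\le10q^2$ rectangles $A\times\mathcal E$ handles all remaining combinations. Fix such a choice. Altogether, at most $13q^2$ rectangles refute all triples with $\mathrm{out}_r(h)=0$.

*Intermediate degrees.* For each integer $j\ge1$ with $4^j\le q$, draw the following rectangles independently.

- (a) For each relation with $|\mathcal W_r|>q^2/2^j$, draw $\lceil12jq/4^j\rceil$ rectangles $A\times B$. Here $A$ has density $4^j/(2q)$, and $B$ is the largest set for which $A\times B$ is disjoint from $\mathcal W_r$.
- (b) Draw $\lceil96jq^2/2^j\rceil$ rectangles $A\times B$, with $A$ and $B$ independent and of densities $2^j/(4q)$ and $1/(4q)$.

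At most $2^jq$ relations qualify in (a). So this family has at most $\sum_{j\ge1}(13+97)jq^2/2^j=220q^2$ rectangles.

Consider a false triple with $1\le\mathrm{in}_r(t)\le\mathrm{out}_r(h)\le q$. Define $j\ge0$ by
$$q/4^{j+1}<\mathrm{in}_r(t)\le q/4^j .$$
Then $4^j\le q$. We claim that the triple stays unrefuted with probability at most $\exp(-3j)$. This is trivial for $j=0$, so let $j\ge1$.

Suppose $|\mathcal W_r|>q^2/2^j$. A rectangle drawn for $r$ in (a) refutes the triple if $A$ contains $h$ and no $h'$ with $(h',t)\in\mathcal W_r$. All such $h'$ differ from $h$, so this has probability at least $\frac{4^j}{2q}\cdot\frac12$. The claim follows from the number of draws.

Suppose instead that $|\mathcal W_r|\le q^2/2^j$. A rectangle in (b) contains $(h,t)$ with probability $2^j/(16q^2)$. Given this event, the expected number of cells of $\mathcal W_r$ that it contains is at most
$$\mathrm{in}_r(t)\frac{2^j}{4q}+\mathrm{out}_r(h)\frac1{4q}+|\mathcal W_r|\frac{2^j}{16q^2}\le\frac18+\frac14+\frac1{16}<\frac12 .$$
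So it refutes the triple with probability at least $2^j/(32q^2)$, and the claim follows again.

By the definition of $j$,
$$\exp(-3j)\le16^{-j}\le16\,\mathrm{in}_r(t)^2/q^2\le16\,\mathrm{out}_r(h)\,\mathrm{in}_r(t)/q^2 .$$
Once the mirror families are included, the last expression bounds the probability of staying unrefuted for every false triple. Summing over $h$ and $t$ gives $\mathbb E|U_r|\le16|\mathcal W_r|^2/q^2$. By Jensen's inequality,
$$\mathbb E\sum_r\sqrt{|U_r|}\le4|\mathcal W|/q=4q^2 .$$
Some outcome satisfies this bound. The number of rectangles is at most $2(1+13+220)q^2=468q^2$. ∎

**Proof of Theorem 3.** Take the family $\mathcal Z$ and the sets $U_r$ from Lemma 4. Apply Lemma 2 to the matrices $y_r=2\cdot\mathbf 1_{U_r}$ with $\varepsilon=1/(2|\mathcal R|)$. Apply Lemma 3 with $Q=\bigcup_rU_r$, noting that $\sqrt{|Q|}\le\sum_r\sqrt{|U_r|}\le4q^2$. Choose $M$ larger than every entry of $G$, and set
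$$\Phi_r=G-\sum_{s:\ \mathcal W_r\subseteq\mathcal W_s}Y_s-M\sum_{Z\in\mathcal Z:\ Z\cap\mathcal W_r=\emptyset}\mathbf 1_Z .$$
If $\mathcal W_r\subseteq\mathcal W_{r'}$, every term subtracted for $r'$ is also subtracted for $r$. Hence $\mathbf c_r\le\mathbf c_{r'}$.

All subtracted terms are non-negative. We check the sign of $\Phi_r(p)$ in three cases.

- If $p\in\mathcal W_r$, then $p$ lies in no subtracted rectangle and in no $U_s$ with $\mathcal W_r\subseteq\mathcal W_s$. So $\Phi_r(p)\ge F(p)-|\mathcal R|\varepsilon F(p)>0$.
- If $p\in U_r$, then $\Phi_r(p)\le G(p)-Y_r(p)\le F(p)-\frac32F(p)<0$.
- Otherwise $p$ lies in a subtracted rectangle, and $\Phi_r(p)\le G(p)-M<0$.

The number of atoms is at most $468q^2+10q^2+12q^2+2\le500q^2$. ∎

**Inverse relations.** Both theorems extend to rules $(x,r,y)\to(y,s,x)$, which include symmetry and occur in the Sport and Location datasets used by Fatemi et al. Add a relation $r^{-1}$ for each $r$, with the reversed facts. Write such a rule as $r\sqsubseteq s^{-1}$, close all rules under transitivity and under inverting both sides, and merge equivalent relations.

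Take a monotone decomposition of the enlarged ground truth, and use (1) with $\mathbf r^-=\mathbf c_{r^{-1}}$. The score is $\Phi_r(h,t)+\Phi_{r^{-1}}(t,h)$, and both terms have the correct sign. A rule $r\sqsubseteq s$ gives $\mathbf r^\pm\le\mathbf s^\pm$. A rule $r\sqsubseteq s^{-1}$ gives $\mathbf r^\pm\le\mathbf s^\mp$, and so $\mu(\mathbf h,\mathbf r,\mathbf t)\le\mu(\mathbf t,\mathbf s,\mathbf h)$ for all legal embeddings. The model of size $n(n+1)/2$ satisfies these inequalities as it stands. All upper bounds therefore hold, with $b$, $\omega$ and $|\mathcal W|$ computed for the enlarged system.

## Optimality Results

We give two lower bounds. The first is a standard counting argument and applies to every taxonomy. The second uses the inequalities to force many hard instances onto disjoint sets of coordinates.

### Every Taxonomy

We use the following theorem of Warren (1968). If $M\ge V$, then $M$ real polynomials of degree at most $d$ in $V$ variables attain at most $(4\mathrm edM/V)^V$ sign patterns in $\{-,+\}^M$, where $\mathrm e$ is Euler's number. The *rank* of a tensor is the least number of outer products of vectors that sum to it.

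**Lemma 5.** *For integers $1\le D\le q$ there is an array $\Sigma\in\{-,+\}^{q\times D\times q}$ such that every real tensor with signs $\Sigma$ has rank greater than $qD/30$.*

**Proof.** Let $\rho=\lfloor qD/30\rfloor$. The case $\rho=0$ is trivial. Otherwise, the $M=q^2D$ entries of a tensor of rank at most $\rho$ are cubic polynomials in $\rho(2q+D)$ variables. Add unused variables to reach $V=3q\rho$. Then $x=M/V\ge10$, so $12\mathrm ex<2^x$. By Warren's theorem, at most $(12\mathrm ex)^V<2^M$ sign patterns occur. ∎

**Theorem 4 (Counting bound).** *For every taxonomy of width $\omega$ and all $n,b\ge1$, there is a consistent ground truth with at most $b$ non-redundant facts for which every representing SimplE model has size*
$$\Omega\big(\min(b^{2/3},\ \sqrt{b\omega},\ n\omega,\ n^2)\big).$$

**Proof.** Let $D=\min(\omega,n,\lfloor b^{1/3}\rfloor)$ and $q=\min(n,\lfloor\sqrt{b/D}\rfloor)$, so that $D\le q$. Place the positive entries of $\Sigma$ as facts on $q$ entities and $D$ pairwise incomparable relations. Then add all implied facts. This leaves those $D$ relations unchanged, and there are at most $q^2D\le b$ non-redundant facts.

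The scores of a model of size $k$ form a tensor of rank at most $2k$, so $k>qD/60$. Finally,
$$qD\ge\tfrac12\min(nD,\sqrt{bD})\ge\tfrac14\min\big(n\omega,\ n^2,\ nb^{1/3},\ \sqrt{b\omega},\ \sqrt{bn},\ b^{2/3}\big),$$
and both $nb^{1/3}$ and $\sqrt{bn}$ are at least $\min(n^2,b^{2/3})$. ∎

### Wide Taxonomies

When $b<\omega^3$, the term $b^{2/3}$ is smaller than $\sqrt{b\omega}$, and Theorem 4 can fall short of Theorem 2. The next theorem closes the gap.

**Theorem 5 (Direct sum bound).** *Let $\omega\ge2$ and $1\le b\le n^2\omega$. There are a two-level taxonomy of width at most $\omega$ and a consistent ground truth on $n$ entities with at most $b$ non-redundant facts, such that every SimplE⁺ model that represents the ground truth and enforces the taxonomy has size at least*
$$\tfrac1{2000}\min(b,\ \sqrt{b\omega},\ n^2).$$

**Proof.** *Parameters.* Choose $N$, $v$ and $q$, in this order, as the largest powers of two with
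$$N\le n,\qquad v\le\min(\omega/2,\ b,\ N^2),\qquad q\le\min\big(\sqrt{b/v},\ N^2/v,\ N\big).$$
All three are at least $1$. Put $\gamma=\min(v,N^2/q^2)$ and $D=v/\gamma$. Both are positive integers, and $D=\max(1,vq^2/N^2)\le q$. Split $[N]^2$ into $q\times q$ blocks and select $\gamma$ of them. Take $\Sigma$ from Lemma 5, and identify each selected block with $[q]^2$.

*Construction.* For each selected block $g$, each $i\in[D]$ and each sign $z$, create a lower relation $r_{giz}$ and an upper relation $s_{giz}$. The lower relation holds exactly on the cells $(h,t)$ of block $g$ with $\Sigma(h,i,t)=z$.

The relations strictly below $s_{giz}$ are $r_{giz}$ and all lower relations of the other blocks. The relation $s_{giz}$ holds exactly where one of these holds. In particular, $r_{giz}$ and $s_{giz}$ agree on block $g$.

The $2\gamma D=2v$ chains $\{r_{giz},s_{giz}\}$ cover the taxonomy, so its width is at most $\omega$. The non-redundant facts are those of the lower relations. There are $\gamma Dq^2=vq^2\le b$ of them.

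*Separating the blocks.* A model of size $k$ gives a monotone decomposition with $2k$ atoms. Let $\theta_{g\ell}$ be the maximum of $c_{r\ell}$ over the lower relations $r$ of blocks other than $g$, or $-\infty$ if $\gamma=1$. Say that $g$ *owns* coordinate $\ell$ if some lower relation $r$ of block $g$ has $c_{r\ell}>\theta_{g\ell}$. Each coordinate has at most one owner.

Fix $g$, and let $\mathbf d_{iz}$ be the element-wise maximum of $\mathbf c_{r_{giz}}$ and $(\theta_{g\ell})_\ell$. Monotonicity gives
$$\mathbf c_{r_{giz}}\le\mathbf d_{iz}\le\mathbf c_{s_{giz}} .$$
Atoms are non-negative, so $\sum_\ell(\mathbf d_{iz})_\ell X_\ell$ lies between $\Phi_{r_{giz}}$ and $\Phi_{s_{giz}}$. On block $g$, it is therefore positive where $\Sigma(h,i,t)=z$ and negative elsewhere. It follows that
$$\sum_\ell(\mathbf d_{i+}-\mathbf d_{i-})_\ell\,X_\ell(h,t)$$
has sign $\Sigma(h,i,t)$ throughout block $g$. If $g$ does not own $\ell$, then $(\mathbf d_{i+})_\ell=(\mathbf d_{i-})_\ell=\theta_{g\ell}$ for every $i$, and the term vanishes. By Lemma 5, each block owns more than $qD/30$ coordinates. Hence
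$$2k>\gamma qD/30=vq/30 .$$

*The estimate.* Let $m=\min(b,\sqrt{b\omega},n^2)$. Our choices give
$$N\ge n/2,\qquad v\ge\tfrac18\min(\omega,b,n^2),\qquad vq\ge\tfrac12\min(\sqrt{bv},\ N^2,\ Nv).$$
Since $n\sqrt b\ge\min(b,n^2)$, we have $\sqrt{bv}\ge m/3$. Also $N^2\ge m/4$. Since $b\le n^2\omega$, we have $n\omega\ge\sqrt{b\omega}$, and so $Nv\ge m/16$. Thus $vq\ge m/32$ and $k>m/1920$. ∎

### The Optimal Size

The *optimal size* for a class of taxonomies and consistent ground truths is the least $k$ such that each instance has a SimplE⁺ model of size at most $k$ that represents the ground truth and enforces the taxonomy.

**Theorem 6 (Optimal size).** *On $n$ entities, the following hold.*

1. *For taxonomies of width at most $\omega$ and at most $b$ non-redundant facts, where $1\le b\le n^2\omega$, the optimal size is $\Theta(\min(b,\sqrt{b\omega},n^2))$.*
2. *For each individual taxonomy of width $\omega$, the optimal size over all consistent ground truths is $\Theta(n\min(n,\omega))$. Over those with at most $b$ non-redundant facts, where $\omega^3\le b\le n^2\omega$, it is $\Theta(\sqrt{b\omega})$.*
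3. *For taxonomies of width at most $\omega$ and at most $w\ge1$ true facts in total, the optimal size is $\Theta(\min(w^{2/3},\sqrt{w\omega},n\omega,n^2))$.*

**Proof.** The upper bounds are Theorems 2 and 3.

For part 1, use Theorem 5 if $\omega\ge2$. If $\omega=1$, then $b\le n^2$, and Theorem 4 gives $\Omega(\sqrt b)$.

For the first claim of part 2, use Theorem 4 with $b=n^3$. For the second claim, the stated range implies $\omega\le n$ and makes $\sqrt{b\omega}$ the smallest term in Theorem 4.

For part 3, apply Theorem 4 with $b=w$ to the taxonomy of $\omega$ incomparable relations, in which every fact is non-redundant. ∎

**Benchmark sizes.** The table evaluates Theorem 2 on the dataset statistics reported by Fatemi et al., treating the listed triples as the ground truth and using only $\omega\le|\mathcal R|$. The last column stays valid when the triples are closed under any taxonomy on the same relations, because closing creates no new non-redundant facts.

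| Dataset | Relations | Triples | Bound of Fatemi et al. | Theorem 2 |
|---|---|---|---|---|
| WN18 | 18 | 151,442 | 151,443 | 5,297 |
| FB15k | 1,345 | 592,213 | 592,214 | 72,867 |

## Related Work

We group earlier work by the guarantee it provides, and then list the sources of our techniques.

**Full expressivity.** Trouillon et al. (2017) proved the bound $|\mathcal E||\mathcal R|$ for ComplEx, and Kazemi and Poole (2018) proved $\min(|\mathcal E||\mathcal R|,|\mathcal W|+1)$ for SimplE. Wang, Gemulla, and Li (2018) bounded the size of RESCAL and ComplEx by twice the sum of the rounding ranks of the relations, and gave an $\Omega(|\mathcal E|)$ lower bound for universal bilinear models. Badreddine, van Krieken, and Serafini (2026) gave sign-rank lower bounds for linear decoders, and a degree-based upper bound that allows a separate vector for each head–relation query. These results do not enforce subsumptions.

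**Order constraints.** Demeester, Rocktäschel, and Riedel (2016) combined non-negative embeddings of entity pairs with ordered relation embeddings. Ding et al. (2018) used related constraints in ComplEx. The closest work to ours is that of Fatemi et al. (2019), whose model and notion of enforcement we keep. McCormack (2025) studied factorizations of real tensors into factors that are monotone in given partial orders, whereas we prescribe only signs.

**Region based models.** BoxE (Abboud et al. 2020) and ExpressivE (Pavlović and Sallinger 2023) are fully expressive and capture hierarchies. The size bound proved for BoxE is $|\mathcal E||\mathcal R|$. BoxLitE (Lourenço et al. 2026) gives faithful models for a richer ontology language than ours, with a dimension bound that again contains the product of the numbers of individuals and roles. Our lower bounds do not apply to these models. Gokhale et al. (2026) bound the dimension needed to represent reachability within a hierarchy, which is a different task from representing facts over it.

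**Techniques.** The numbers $\alpha_i,\beta_j$ in Lemma 1 are the dual variables of the north-west corner rule for Monge transportation problems (Hoffman 1963). Suppressing unwanted entries by powers of a parameter is the idea behind tensor degeneration (Strassen 1987). The estimate in Lemma 2 is a version of the first-moment bound for monotone subsequences (Hammersley 1972), and encoding an order by positions in chains goes back to Dilworth (1950).

Lemmas 3 and 5 adapt the polynomial construction and the counting argument of Alon, Frankl, and Rödl (1985). See Malykhin (2020) for counting applied to tensors.

The random rectangles in Lemma 4 are related to Bloom (1970) filters and to the covers of Alon (1986). Covers of this kind typically lose a logarithmic factor. For the related parameter boxicity, Esperet (2016) showed that such a loss is unavoidable. Theorem 3 avoids it by stopping the cover early and finishing with staircases.

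## Conclusion and Future Work

We showed that the worst-case size at which SimplE⁺ both represents a ground truth and enforces its taxonomy is $\Theta(\min(b,\sqrt{b\omega},|\mathcal E|^2))$. For every individual taxonomy, its width and the number of entities determine the size needed for all consistent ground truths, up to a constant factor. In terms of the total number of facts alone, the optimal size is $\Theta(|\mathcal W|^{2/3})$, even when all valid subsumptions are enforced.

These are results about capacity. Our constructions use numbers of widely varying magnitude, and we make no claim that training finds them. It remains open to determine the optimal size under bounded precision, and as a joint function of $b$ and $|\mathcal W|$. Another direction is to extend the bounds to the conjunctive rules proposed by Fatemi et al.
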